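# On Analytic Control-Affine Systems Under Periodic DoS Jamming Attacks: Local Deadbeat Stabilization by Continuous Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies analytic control-affine plants driven remotely, through a zero-order hold, under periodic Denial-of-Service (DoS) jamming. We prove that every periodic jammer of known timing can be beaten, locally and within two periods, by a continuous time-invariant state feedback if and only if small states can be steered to the origin in arbitrarily short time by small inputs held on a fixed grid. The order and the number of inputs are arbitrary. The result covers plants that violate Brockett's condition. These admit no such feedback under fast uniform sampling without jamming, so it is the outages that make stabilization possible.

## I. Introduction

A *cyber-physical system* closes its control loop over a network, which an attacker may interrupt. In a *Denial-of-Service (DoS)* attack, a jammer prevents commands from reaching the plant. A jammer with limited energy alternates between activity and sleep, which leads to periodic and *Pulse-Width Modulated (PWM)* models.

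Shisheh Foroush and Martínez [1] asked whether a time-invariant feedback can beat every periodic jammer when the plant can only hold its last command. They answered this for single-input linear plants of order at most four, and left nonlinear and multi-input plants for future work. The order restriction was removed in [2]. General constraints on the frequency and duration of attacks were introduced in [3], and [4] obtained the best tolerance under these constraints with a predictor at the actuator. Nonlinear plants are treated in [5] through an input-to-state stabilizing feedback, and in [6] through a stabilizable linearization. All these works start from a feedback that stabilizes the unjammed plant, and bound the damage done by the jammer.

For many controllable nonlinear plants, no continuous time-invariant feedback is available as a starting point. This is Brockett's obstruction [7], which persists in discrete time [8]. There are two classical remedies. One lets the feedback depend on time, as in Coron's theorems [9], [10] and the sampled designs [11]–[13]. The other lets it be discontinuous in the state [14]–[16].

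Here we show that recurrent outages of the channel make both remedies unnecessary. Consider an analytic control-affine plant that is locally null controllable by small sampled inputs, in less time than the jammer sleeps. We construct a Hölder continuous, memoryless, time-invariant feedback that makes the origin stable and brings all nearby states exactly to zero after one outage and one sleeping interval.

The operator transmits at a constant rate and need not know the jammer's phase. The jammer may vary its timing, provided that its sleeping times are bounded and its active times lie in a given compact set that avoids a discrete exceptional set. The exceptional set is empty when the linearization has real spectrum. For the periodic jammers of [1], the operator can always avoid it, and we obtain a necessary and sufficient condition on the plant.

The proof borrows two ideas from Coron. The first is the return method [9], which steers along closed trajectories with controllable linearization. The second is the use of general position to separate families of trajectories [10]. The rank arguments follow the spirit of [17]. The new ingredient is a way to do without a clock: the feedback is designed so that a long hold moves every state off the reference trajectories, after which all states start the same maneuver together.

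Section II formulates the problem, and Section III collects preliminaries. Section IV constructs the reference trajectories and the feedback. Section V proves the main results. Section VI gives examples, including an explicit global law for the nonholonomic integrator, and Section VII concludes.

## II. Problem Formulation

We consider the closed-loop dynamics

$$\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad u(t)=k(x(t_l)),\quad t\in[t_l,t_{l+1}[, \tag{1}$$

where $x\in\mathbb R^n$, the fields $f_i$ are real analytic near $0$, and $f_0(0)=0$. The feedback $k$ is continuous near $0$, with $k(0)=0$.

The jammer divides time into alternating closed *sleeping* intervals and open *active* intervals. For a compact set $\mathcal H\subset\,]0,\infty[$, let $\mathcal J(\mathcal H,T^{\rm cr}_{\rm off},T)$ be the class of signals whose active intervals have lengths in $\mathcal H$ and whose sleeping intervals have lengths in $[T^{\rm cr}_{\rm off},T]$. The lengths may change from one interval to the next.

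The triggering strategy is uniform. The operator transmits at the times $0,\tau,2\tau,\dots$, and the delivery times $t_l$ are those that fall in a sleeping interval. The input is zero before the first delivery.

**Definition II.1.** The pair $(k,\tau)$ *beats* a class of jammers if there are $r,C,\gamma>0$ such that, for every signal in the class and every $|x(0)|<r$:

1. $|x(t)|+|u(t)|\le C|x(0)|^\gamma$ for all $t\ge0$;
2. $x(t)=0$ from the end of the second sleeping interval containing a delivery onward.

**Definition II.2.** The plant is *$(\tau,N_0)$-controllable* if, for every $\varepsilon>0$, all states in some neighborhood of $0$ can be steered to $0$ by $N_0$ inputs of norm less than $\varepsilon$, each held for time $\tau$. It is *sampled-controllable in time $T_0$* if this holds for some pair with $N_0\tau\le T_0$.

This is an open-loop property, and it requires no continuous dependence of the inputs on the state. It passes from $(\tau,N_0)$ to $(\tau/q,qN_0)$ for every positive integer $q$.

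> *[Problem formulation]:* Characterize the plants (1) for which every periodic jammer can be beaten by a continuous time-invariant feedback and a suitable triggering sequence.

## III. Preliminaries

Let $\phi_h(x,u)$ be the state reached from $x$ by holding $u$ for time $h$. It is analytic near $(0,0)$, and $\phi_{-h}(\cdot,u)$ is the inverse of $\phi_h(\cdot,u)$. We write

$$F_h(x)=\phi_h(x,k(x)),\qquad A=Df_0(0),\qquad G_h=\int_0^he^{At}dt .$$

Since a flow preserves its own vector field,

$$\phi_h(x,u)-x=\Big(\int_0^h\partial_x\phi_t(x,u)\,dt\Big)f(x,u), \tag{2}$$

and the matrix in parentheses equals $G_h$ at $(0,0)$. We first recall why an unjammed channel does not suffice; compare [7], [8].

**Proposition III.1.** *Let $G_\tau$ be invertible, as it is for all small $\tau>0$. If $0$ is asymptotically stable for $F_\tau$, then Brockett's condition holds: the image under $f$ of every neighborhood of $(0,0)$ is a neighborhood of $0$.*

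*Proof.* An asymptotically stable fixed point of a continuous map has index one [18]. By (2), the map $x\mapsto f(x,k(x))$ has an isolated zero of degree $\pm1$ at $0$. It therefore covers a neighborhood of $0$. ∎

### A. Coordinates and regular blocks

Sampled controllability implies the *rank condition*: the Lie algebra generated by $f_0,\dots,f_m$ has rank $n$ at $0$. Otherwise, by Nagano's theorem [19], all the fields are tangent to a lower-dimensional submanifold through $0$. That submanifold would contain every small trajectory ending at $0$.

We assume the rank condition from now on, and $n\ge2$ in the rest of this section. After relabeling, $f_1(0)\ne0$. Choose analytic coordinates $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $f_1=\partial/\partial y$.

For $i\ne1$, let $a_i$ be the order of vanishing at $y=0$ of the $z$-component of $f_i(y,0)$. By the rank condition, some $a_i$ is finite. Put $b_0=0$, and choose distinct integers $b_2,\dots,b_m\ge2$ such that the finite numbers $a_i+b_i$ are distinct. Write the smallest of these as $d=a+b$. Then $d\ge1$ and $b\neq1$.

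We use the input coordinates $w=(\sigma,w')\in\mathbb R\times\mathbb R^{m-1}$ defined by

$$u=(\sigma,\sigma^{b_2},\dots,\sigma^{b_m})+(0,w').$$

An input with $w'=0$ is called *axial* and is identified with the scalar $\sigma$. For $l$ axial inputs, each held for time $\tau$, let $\Phi_l(\sigma_1,\dots,\sigma_l)$ be the state they reach from $0$. Let $\Psi_l(\sigma_1,\dots,\sigma_l)$ be the state they steer to $0$.

A *block* is a piece of trajectory generated by $n$ axial inputs. It is *regular* if the derivative of its final state with respect to these inputs, with the initial state fixed, is invertible. Exchanging the roles of the initial and final states gives an equivalent condition.

**Proposition III.2.** *For all sufficiently small $\tau$, neither $\det D\Phi_n$ nor $\det D\Psi_n$ vanishes identically near $0$.*

*Proof.* Fix an open interval $I\ni0$ such that all solutions from $0$ with axial inputs in $I$ exist on $[0,1]$. The exponents $0,1,b_2,\dots,b_m$ are distinct, so the corresponding fields span the same space as $f_0,\dots,f_m$. By Krener's theorem [20], there are $n$ values in $I$ and positive durations $t_1,\dots,t_n$, of sum less than $1/2$, at which the state reached from $0$ is a local diffeomorphism of the durations.

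Let $L=\lfloor1/\tau\rfloor$. Shift this input so that it ends at $L\tau$, precede it by zero, and average it over each grid cell. At most $n$ cells change. The new final state is continuous in the durations and converges uniformly to the old one as $\tau\to0$. By degree theory, it covers an open set when $\tau$ is small. By Sard's theorem, $\Phi_L$ has rank $n$ somewhere in $I^L$.

Let $r_l$ be the maximal rank of $\Phi_l$ on $I^l$, with $r_0=0$. By analyticity it is attained on a dense open set. Since $\Phi_{l+1}(0,\cdot)=\Phi_l$, the sequence $r_l$ is nondecreasing.

Suppose that $r_{l+1}=r_l$. By the rank theorem, $\Phi_{l+1}=\Phi_l\circ\pi$ on some open set, with $\pi$ analytic. Appending $j$ further inputs to both sides gives $r_{l+1+j}\le r_{l+j}$. Thus the sequence is constant from its first repetition onward. As $r_L=n$, we get $r_n=n$. The same argument for $-f$ treats $\Psi_n$. ∎

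### B. Short holds and long holds

The $z$-component of the vector field at $(y,0)$, under the axial input $\sigma$, equals $\omega y^a\sigma^b$ plus terms of degree greater than $d$, with $\omega\ne0$. For $\sigma\neq0$, introduce $Y=y/\sigma$ and $Z=z/\sigma^d$. As $\sigma\to0$, the dynamics converge, uniformly with their derivatives on compact sets, to

$$\dot Y=1+\beta Y+\beta'Z,\qquad \dot Z=A'Z+\omega Y^a. \tag{3}$$

Here $\beta$ and $A'$ are the diagonal blocks of $A$, and $\beta'=0$ unless $d=1$. System (3) is linear or triangular, so it is complete. Its solution from $0$ satisfies

$$Y(t)=t+O(t^2),\qquad Z(t)=\frac{\omega\,t^{a+1}}{a+1}+O(t^{a+2}). \tag{4}$$

Put $\langle x\rangle=|y|+|z|^{1/d}$. For $x\ne0$, define the scale-invariant function

$$\vartheta(x)=\frac{|z|^{1/d}}{\langle x\rangle}\ \text{ if } b=0,\qquad \vartheta(x)=\frac{|y|}{\langle x\rangle}\ \text{ if } b\ge2 .$$

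We have $a+1>d$ in the first case and $a+1<d$ in the second. In both cases, (4) gives $\vartheta(Y(t),Z(t))\to0$ as $t\to0$.

The *exceptional set* $E$ consists of the $H>0$ for which $G_H$ is singular, together with the zeros $H>0$ of $Z$ when $b=0$. By analyticity, $E$ has finitely many points in each bounded interval. If $b\ge2$, then $Y(H)=\int_0^He^{\beta t}dt>0$. Hence, for every $H\notin E$, the point $(Y(H),Z(H))$ is nonzero and $\vartheta$ is positive there.

**Remark III.3.** If $A$ has real spectrum, then $E$ is empty. Indeed, $G_H$ then has positive eigenvalues. If $b=0$ and $d\ge2$, then $A$ is block triangular and $Z(H)=\big(\int_0^He^{A'(H-t)}Y(t)^adt\big)\omega$, where the matrix has positive eigenvalues. If $d=1$, then $Z(H)=0$ would make $f_1(0)$ an eigenvector of $G_H$. The function $\lambda\mapsto\int_0^He^{\lambda t}dt$ has positive derivative on $\mathbb R$, so $A$ is a polynomial in $G_H$. Then $f_1(0)$ would be an eigenvector of $A$, contradicting $\omega\ne0$.

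The next result says that long holds and short holds end in different regions.

**Proposition III.4.** *Let $\mathcal H^+\subset\,]0,\infty[\,\setminus E$ be compact. There are $c,\eta,\sigma^*>0$ such that $\mathcal S=\{x\ne0:\vartheta(x)>c\}$ has the following properties.*

*(a) If $H\in\mathcal H^+$, $0<|\sigma|\le\sigma^*$ and $\langle x\rangle\le\eta|\sigma|$, then $\phi_H(x,\sigma)\in\mathcal S$.*

*(b) For each sufficiently small $\tau$, there is $\delta\in\,]0,\eta[$ such that, if $0<\sigma<\delta$ and $\langle x\rangle<\delta\sigma$, the points $x^\pm=(y^\pm,z^\pm)=\phi_{\pm\tau}(x,\sigma)$ satisfy*

$$x^\pm\notin\mathcal S,\qquad\langle x^\pm\rangle<\eta\sigma,\qquad\pm y^\pm>0 .$$

*Proof.* Choose $c$ with $\vartheta(Y(H),Z(H))>2c$ on $\mathcal H^+$. The rescaled flows converge to the flow of (3), uniformly on compact sets of times and initial states. This gives (a) for small $\eta$ and $\sigma^*$.

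By (4), for small $\tau$ the points $(Y(\pm\tau),Z(\pm\tau))$ satisfy $\vartheta<c$, $\langle\cdot\rangle<\eta$ and $\pm Y>0$. These strict inequalities persist for small $\sigma$ and small rescaled initial states. This gives (b). ∎

### C. Definable sets

We call globally subanalytic sets and maps *definable*. They include semialgebraic sets and analytic maps restricted to compact boxes. Any set described from definable data by a first-order formula is definable. We use the following standard facts [21].

- **(S1)** A definable set is a finite union of cells, each definably homeomorphic to some $\mathbb R^j$. Definable injections preserve dimension. If all fibers of a definable surjection have dimension $j$, the dimensions of its source and target differ by $j$. Sets of dimension zero are finite.
- **(S2)** Every point in the closure of a definable set is the limit of a continuous definable curve in that set.
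- **(S3)** A positive definable function of $s>0$ is continuous, and constant or strictly monotone, for small $s$. It is asymptotic to a positive multiple of a rational power of $s$.
- **(S4)** A continuous definable map on a compact set is Hölder continuous.

Only finitely many maps $\phi_h$ enter the construction. We restrict them to small compact boxes, so they are definable.

## IV. Reference Loops and Feedback Design

Until Proposition IV.6, let $n\ge3$. Fix $\mathcal H^+$ as in Proposition III.4. Fix $\tau$ so small that $G_\tau$ is invertible and Propositions III.2 and III.4(b) apply. Suppose that the plant is $(\tau,N_0)$-controllable, and put

$$N=N_0+5n .$$

The letter $H$ now ranges over the finite set $\mathcal H^+\cap\tau\mathbb Z$. Since $\partial_\sigma\phi_H(0,0)=G_Hf_1(0)\ne0$, we may decrease $\sigma^*$ so that, for some $c_1>0$,

$$|\phi_H(0,\sigma)|\ge c_1|\sigma|\qquad\text{for }|\sigma|\le\sigma^*. \tag{5}$$

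The plan is as follows. Outside some thin tubes, the feedback applies an axial input much larger than the state. This launches the state next to a trajectory that leaves the origin and returns in $N$ steps. Inside the tubes, the feedback follows that trajectory. Continuity forces us to interpolate between the two laws, and we arrange that no input used in the interpolation can lead into a tube after a long hold.

### A. Loops

Call an index $j\in\{0,\dots,N-1\}$ *outer* if $j<2n$ or $j\ge N-2n$, and *inner* otherwise. Consider tuples $W=(w_0,\dots,w_{N-1},\bar\sigma)$, where $w_j=(\sigma_j,w_j')$ and $\bar\sigma$ is an auxiliary scalar. Set $p_0=0$ and $p_{j+1}=\phi_\tau(p_j,w_j)$. We call $W$ a *loop* if:

- **(L1)** $p_N=0$, $0<\bar\sigma<\varepsilon_0$, and $|w_j|<\bar\sigma^2$ for all $j$.
- **(L2)** The outer inputs are axial and positive. Moreover, $\langle p_j\rangle<\delta\sigma_j$ for $j<2n$, and $\langle p_{j+1}\rangle<\delta\sigma_j$ for $j\ge N-2n$.
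- **(L3)** The four blocks formed by the outer inputs are regular.

Here $\varepsilon_0<\min\{1,\delta,\sigma^*\}$ is a small constant, which we may decrease finitely many times. The set $\mathcal L$ of loops is definable.

**Proposition IV.1.** *The set $\mathcal L$ is an analytic manifold of some dimension $D$, and $0\in\overline{\mathcal L}\setminus\mathcal L$. Furthermore:*

*(a) For $n\le j\le N-n$, the variables $(p_j,w_n,\dots,w_{N-n-1},\bar\sigma)$, with outer inputs counted as scalars, are local coordinates on $\mathcal L$.*

*(b) The map $p_j:\mathcal L\to\mathbb R^n$ has constant rank $\min\{j,N-j,n\}$.*

*(c) An inner state $p_j$ can be moved over an open set while the first block, the last block, the inner inputs and $\bar\sigma$ stay fixed.*

*(d) For outer $j$, we have $\langle p_j\rangle\le\eta\sigma_j$ and $p_j\notin\mathcal S$. The $y$-coordinate of $p_j$ is positive for $1\le j<2n$ and negative for $N-2n\le j<N$.*

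*Proof.* Fix $\bar\sigma\in\,]0,\varepsilon_0[$. Take a small regular block from $0$, and return to $0$ with $N_0$ small inputs. By the implicit function theorem, any two states close enough to $0$ can then be joined by $n+N_0$ inputs of norm less than $\bar\sigma^2$.

The conditions (L2) on the first $2n$ inputs define an open set with $0$ in its closure. To see this, choose $\sigma_{2n-1}$ first, then a much smaller $\sigma_{2n-2}$, and so on. The determinants of the first two blocks are analytic in these inputs. Neither vanishes identically, by Proposition III.2; for the second, set the first $n$ inputs to zero. Hence there are arbitrarily small initial segments satisfying (L2) and (L3). The same argument, run backward from $p_N=0$, gives final segments. Joining the two produces a loop, so $0\in\overline{\mathcal L}$.

By regularity, the first block is locally an analytic function of $p_n$, and the last block of $p_{N-n}$. Each step is a local diffeomorphism of the state. This proves that $\mathcal L$ is a manifold, and gives (a).

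For $j<n$, the state $p_j$ depends on $j$ free scalars, and its derivative with respect to them is injective because the first block is regular. The case $j>N-n$ is symmetric, which proves (b). For (c), vary the second block and compensate with the third. Part (d) follows from (L2) and Proposition III.4(b). ∎

The interpolation will use the polygonal path $\Lambda_i(W)$ in input space with successive vertices

$$(\sigma_i,w_i'),\qquad(\bar\sigma,w_i'),\qquad(\bar\sigma,0),\qquad(\sigma^*,0).$$

For outer $i$, this is the axial segment $[\sigma_i,\sigma^*]$. Propositions III.4(a) and IV.1(d) therefore give

$$\phi_H(p_i(W),v)\ne p_j(W')\quad\text{for outer } i,j,\quad v\in\Lambda_i(W),\quad W,W'\in\mathcal L, \tag{6}$$

because the left side lies in $\mathcal S$ and the right side does not. We now extend this to all indices, along a suitable curve of loops.

**Theorem IV.2.** *There is a continuous definable curve $W:\,]0,s_0]\to\mathcal L$, with $W(s)\to0$ as $s\to0$, such that:*

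*(a) The arcs $\Gamma_j=\{p_j(s):0<s\le s_0\}$, $1\le j<N$, are pairwise disjoint and avoid $0$. Each $|p_j(s)|$ is strictly increasing in $s$.*

*(b) For all $H$, $s$, $0\le i<N$ and $v\in\Lambda_i(s)$, the point $\phi_H(p_i(s),v)$ is nonzero and lies on none of these arcs.*

*Proof.* Consider the two kinds of coincidence

$$\phi_H(p_i(W),v)=p_j(W')\ \text{ for some } v\in\Lambda_i(W), \tag{7}$$

$$p_i(W)=p_j(W'),\qquad i\ne j. \tag{8}$$

Let $\mathcal Z_2$ be the set of pairs $(W,W')$ satisfying (7) for some $H,i,j$, or (8) for some $i,j\ge1$. Let $\mathcal Z_1$ be the set of $W$ satisfying (7) or (8) with $W'=W$, for any indices in $\{0,\dots,N-1\}$.

**Claim IV.3.** *$\dim\mathcal Z_2\le2D-2$.*

*Proof of Claim IV.3.* By (6), one of the indices in (7) is inner. If $j$ is inner, fix $W$. Then $p_j(W')$ is confined to a curve, which is a condition of codimension at least $n-1\ge2$ on $W'$. If $i$ is inner, fix $W'$. Then $p_i(W)$ is confined to $\phi_{-H}(p_j(W'),\Lambda_i(W))$, a curve that depends only on the coordinates $w_i$ and $\bar\sigma$. By Proposition IV.1(a), this again has codimension at least two.

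Condition (8) has codimension at least the larger of the ranks of $p_i$ and $p_j$. This is at least two unless $\{i,j\}=\{1,N-1\}$. In that case the $y$-coordinates have opposite signs. •

**Claim IV.4.** *$\dim\mathcal Z_1\le D-1$.*

*Proof of Claim IV.4.* By (S1), it suffices to show that no single coincidence holds on an open subset of $\mathcal L$.

Suppose that (8) does, with $i<j$. Then $p_i$ and $p_j$ have equal ranks. If this rank is less than $n$, then $j=N-i$ and the $y$-coordinates have opposite signs. If it equals $n$, we can vary $\sigma_{j-1}$ with $p_i$ fixed. This moves $p_j$, since $G_\tau f_1(0)\ne0$. Both cases are impossible.

Now consider (7). By (6), one index is inner. If the other lies outside $[n,N-n]$, Proposition IV.1(c) lets us move the inner state over an open set while the other state and $\Lambda_i$ stay fixed. This destroys the coincidence. We may thus assume that $i,j\in[n,N-n]$.

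All states of the loop are $O(\bar\sigma^2)$. On the last two legs of $\Lambda_i$, inequality (5) gives $|\phi_H(p_i,v)|\ge c_1\bar\sigma-O(\bar\sigma^2)$. For small $\varepsilon_0$, a coincidence can therefore occur only on the first leg:

$$\phi_H(p_i,(\sigma,w_i'))=p_j,\qquad|\sigma|\le\bar\sigma. \tag{9}$$

Here $p_j$ is an analytic function of $\xi=(p_i,w_n,\dots,w_{N-n-1})$ near $\xi=0$. Since $G_Hf_1(0)\ne0$, one component of (9) has a unique small solution $\sigma=\sigma(\xi)$, analytic on a ball about $0$. Take $\varepsilon_0$ so small that this applies to all loops. If (9) holds on an open set of loops, then by analyticity it holds on the whole ball, with $\sigma=\sigma(\xi)$.

*Case (i): $i\ne j$.* Take $p_i=0$. Set all inputs to zero except the one between $p_i$ and $p_j$ that is adjacent to $p_j$, and give it a small axial value $s>0$. Then

$$\phi_H(0,\sigma(\xi))=\phi_{\pm\tau}(0,s).$$

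By Proposition III.4, the right side is nonzero and outside $\mathcal S$, whereas the left side is zero or in $\mathcal S$. This is a contradiction.

*Case (ii): $i=j$.* The index is inner, so $w_i'$ is free. By (2) and the invertibility of $G_H$, the vector field vanishes at $p_i$ under the input $(\sigma(\xi),w_i')$. Thus, for every small $p$, the affine space $\{u:f(p,u)=0\}$ is nonempty and has dimension at least $m-1$. It follows that $f_0(p),\dots,f_m(p)$ are all parallel to $\partial/\partial y$, contradicting the rank condition. •

We now choose the curve. The $D$-dimensional cells of $\mathcal L$ are dense in it, so one of them has $0$ in its closure. Let $\chi$ be a definable homeomorphism from $\mathbb R^D$ onto that cell. By (S2), there is a definable curve $\zeta(s)$, $0<s<1$, with $\chi(\zeta(s))\to0$. Choose a definable $\rho(s)>0$ such that $|\chi|\le2|\chi(\zeta(s))|$ on the ball of radius $2\rho(s)$ about $\zeta(s)$. For $\alpha_0,\alpha_1$ in the unit ball of $\mathbb R^D$, put

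$$W(s)=\chi\big(\zeta(s)+\rho(s)(\alpha_0+s\alpha_1)\big).$$

Each of these curves tends to $0$ and, by (S3), is continuous for small $s$.

For $s\ne s'$, the map $(\alpha_0,\alpha_1)\mapsto(W(s),W(s'))$ is injective. By Claim IV.3, the tuples $(s,s',\alpha_0,\alpha_1)$ with $s\ne s'$ and $(W(s),W(s'))\in\mathcal Z_2$ form a set of dimension at most $2D$. By Claim IV.4, so do the tuples $(s,\alpha_0,\alpha_1)$ with $W(s)\in\mathcal Z_1$.

The parameter $(\alpha_0,\alpha_1)$ itself ranges over a set of dimension $2D$. Hence, for some value of it, both fibers are finite. Take $s_0$ below all the values of $s$ and $s'$ in these fibers. Then none of the listed coincidences occurs on $]0,s_0]$. A further decrease of $s_0$ gives monotonicity, by (S3). ∎

### B. The feedback

**Theorem IV.5.** *There is a Hölder continuous feedback $k$, with $k(0)=0$, such that near the origin*

$$F_\tau^{\,N}\circ F_H\equiv0\qquad\text{for every } H\in\mathcal H^+\cap\tau\mathbb Z. \tag{10}$$

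*Proof.* Fix a small $r\in\,]0,1[$ with $r<|p_j(s_0)|$ for $1\le j<N$, and let $\mathbb B=\{0<|x|\le r\}$. For $x\in\mathbb B$, define $s_j(x)$ by $|p_j(s_j(x))|=|x|$. Put

$$\Delta_j(x)=|x-p_j(s_j(x))|,\qquad O_j^M=\{x\in\mathbb B:\Delta_j(x)\le|x|^M\}.$$

The functions $s_j$ and $\Delta_j$ are continuous and definable.

Every definable neighborhood $U$ of $\Gamma_j\cap\mathbb B$ in $\mathbb B$ contains the tube $O_j^M$ for large $M$. Indeed, the infimum of $\Delta_j$ over $\{|x|=t\}\setminus U$, capped at $1$, is a definable function of $t$. It has a positive lower bound on each compact subset of $]0,r]$, and (S3) applies near $0$. The proof proceeds in four steps.

*Step 1: A set that long holds avoid.* Let $\Sigma$ consist of $0$ and all the points $\phi_H(p_i(s),v)$ in Theorem IV.2(b). This set is compact. Indeed, a limit with $s\to0$ has the form $\phi_H(0,\sigma)$ with $0\le\sigma\le\sigma^*$, and each $\sigma\in\,]0,\sigma^*]$ lies on $\Lambda_0(s)$ for small $s$.

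By Theorem IV.2, the sets $\{\Delta_j<\Delta_i\text{ for all } i\ne j\}\setminus\Sigma$ are disjoint neighborhoods of the arcs in $\mathbb B$. Choose $M_0$ so that they contain the respective tubes $O_j^{M_0}$. Then $Q=\{0\}\cup\bigcup_jO_j^{M_0}$ is compact, and

$$\phi_H(p_i(s),v)\notin Q\qquad\text{for all } H,\ i,\ s,\ v\in\Lambda_i(s). \tag{11}$$

*Step 2: Laws near the arcs.* For $1\le j<N-n$, let $\kappa_j(x)=w_j(s_j(x))$.

For $j=N-l$ with $1\le l\le n$, let $\boldsymbol\sigma^l(s)$ be the vector of the last $l$ inputs of the loop. Then $\Psi_l(\boldsymbol\sigma^l(s))=p_j(s)$, and $J(s)=D\Psi_l(\boldsymbol\sigma^l(s))$ has rank $l$. With $s=s_j(x)$, let $R_l(x)$ be the solution $\boldsymbol\sigma$ of

$$J(s)^{\top}\big(\Psi_l(\boldsymbol\sigma)-x\big)=0$$

nearest to $\boldsymbol\sigma^l(s)$. By the implicit function theorem, the definable map $R_l$ is well defined and continuous near each point of $\Gamma_j\cap\mathbb B$. By local uniqueness, $R_l(\Psi_l(\boldsymbol\sigma))=\boldsymbol\sigma$ for $\boldsymbol\sigma$ near $\boldsymbol\sigma^l(s)$. Let $\kappa_j(x)$ be the axial input given by the first entry of $R_l(x)$.

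In all cases, $\kappa_j(p_j(s))=w_j(s)$. For small $s$, the laws $\kappa_1,\dots,\kappa_{N-1}$, applied in turn, steer a neighborhood of $p_1(s)$ exactly to $0$. Indeed, the laws with $j<N-n$ bring the state near $p_{N-n}(s)$. There it equals $\Psi_n(\boldsymbol\sigma)$ for some $\boldsymbol\sigma$ near $\boldsymbol\sigma^n(s)$, by regularity. The remaining laws apply the entries of $\boldsymbol\sigma$ one after another.

*Step 3: Thin tubes and the launch.* Choose $M\ge M_0$ so that $\kappa_j$ is continuous on $O_j^M$ and, for $x\in O_j^M$ and $s=s_j(x)$,

$$|\kappa_j(x)-w_j(s)|\le|x|,\qquad \phi_H(x,v)\notin Q\ \text{ for all } v\in[\kappa_j(x),w_j(s)]\cup\Lambda_j(s). \tag{12}$$

This is possible because, by (11) and compactness, these conditions hold on a definable neighborhood of the arc.

Call $\{\Delta_j\le\frac12|x|^M\}$ the $j$th *core*. Let $\mathcal G$ be the set of states in the first core that the laws $\kappa_1,\dots,\kappa_{N-1}$ take through the successive cores to $0$. By Step 2, $\mathcal G$ is a definable neighborhood of $p_1(s)$ for all small $s$.

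The function $\sigma_0(s)$ is positive, continuous and tends to zero. So every small $\sigma>0$ equals $\sigma_0(s)$ for some small $s$, and then $\phi_\tau(0,\sigma)=p_1(s)$. Also $\phi_H(0,\sigma)\notin Q$, by (11). Hence there is a positive definable radius, depending on $\sigma$, within which all states $x$ satisfy $\phi_\tau(x,\sigma)\in\mathcal G$ and $\phi_H(x,\sigma)\notin Q$.

By (S3), this radius exceeds $\sigma^\nu$ for small $\sigma$, if the integer $\nu$ is large. The axial input $\ell(x)=|x|^{1/\nu}$ therefore satisfies

$$\phi_\tau(x,\ell(x))\in\mathcal G,\qquad\phi_H(x,\ell(x))\notin Q \tag{13}$$

for all small $x\ne0$. Increasing $\nu$ and using (S3) again, we also have $\bar\sigma(s_j(x))\le\ell(x)\le\sigma^*$ for small $x$. Thus $\ell(x)$ lies on the last leg of $\Lambda_j(s_j(x))$.

*Step 4: Interpolation.* Set $k(0)=0$. Let $k=\kappa_j$ on the $j$th core, and $k=\ell$ outside the tubes $O_j^M$. On the rest of $O_j^M$, take $s=s_j(x)$ and consider the polygonal path with vertices

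$$\kappa_j(x),\qquad w_j(s),\qquad(\bar\sigma(s),w_j'(s)),\qquad(\bar\sigma(s),0),\qquad(\ell(x),0).$$

Parametrize it affinely on four equal subintervals of $[\frac12,1]$, and let $k(x)$ be its point with parameter $\Delta_j(x)/|x|^M$.

The definitions agree on the common boundaries, and all vertices tend to zero with $x$. Hence $k$ is continuous and definable on a small closed ball. By (S4), it is Hölder continuous.

Let $x\ne0$ be small. By (12) inside the tubes and (13) outside them, $x_1=F_H(x)$ is not in $Q$. Therefore $x_1\neq0$ and $k(x_1)=\ell(x_1)$. By (13), $F_\tau(x_1)\in\mathcal G$, and $N-1$ further steps lead to $0$. ∎

### C. Plants of order one and two

The dimension count in Claim IV.3 needs $n\ge3$. In lower orders no outage is needed, in analogy with Kawski's continuous-time result [22].

**Proposition IV.6.** *Let the plant be sampled-controllable, with $n\le2$. For every small $\tau$, there is a Hölder continuous $k$, with $k(0)=0$, such that $F_\tau^2\equiv0$ near $0$.*

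*Proof.* If $f_1(0),\dots,f_m(0)$ span $\mathbb R^n$, the implicit function theorem solves $\phi_\tau(x,u)=0$. This covers $n=1$. Otherwise $n=2$ and all $a_i\ge1$. We use the original inputs $u$.

*Case (i): $a_0\le a_i$ for all $i\ge2$.* Put $a=a_0$. Then $\dot z=\omega y^{a}(1+O(|y|+|u|))+O(|z|)$. If $a$ were even, small states with $\omega z>0$ could not reach $0$. So $a$ is odd. We use only $u_1$.

If $a=1$, the linearization is controllable and $\Psi_2$ is a local diffeomorphism. Let $k$ be the first entry of $\Psi_2^{-1}$. This works because $\Psi_1(\sigma)=\Psi_2(\sigma,0)$.

If $a\ge3$, scale $(y,z,u_1)=(\epsilon Y,\epsilon^aZ,\epsilon U_1)$. The limit system is $\dot Y=\beta Y+U_1$, $\dot Z=A'Z+\omega Y^a$. In one step, $Y^+$ can be assigned freely, and

$$Z^+=e^{A'\tau}Z+\omega P(Y,Y^+),\qquad P(Y,Y^+)=\int_0^\tau e^{A'(\tau-t)}\big((1-\mu(t))Y+\mu(t)Y^+\big)^adt, \tag{14}$$

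where $\mu$ increases from $0$ to $1$. Two steps end at the origin exactly when the second returns $Y$ to zero and

$$e^{2A'\tau}Z+\omega\big[e^{A'\tau}P(Y,Y^+)+P(Y^+,0)\big]=0 .$$

The bracket is a polynomial in $Y^+$ whose derivative is positive unless $Y=Y^+=0$. For $(Y,Z)\ne0$, the equation thus has exactly one real root, which is simple.

Take $\epsilon=\langle x\rangle$ and fix a large $R$. By compactness and the implicit function theorem, each small $x\ne0$ has a unique two-step null control of norm at most $R\langle x\rangle$, and this control is continuous in $x$. Let $k(x)$ be its first entry. After one step the state is $\Psi_1(\sigma)$ for some $\sigma$, and $|\sigma|\le R\langle\Psi_1(\sigma)\rangle$. By uniqueness, the control selected there is $(\sigma,0)$. Hence $F_\tau^2(x)=0$.

*Case (ii): after relabeling, $a=a_2<a_0$.* We use only $u_1$ and $u_2$. Subtracting a multiple of $f_1$ from $f_2$, assume that $f_2(0)=0$. Scale

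$$(y,z,u_1,u_2)=(\epsilon^2Y,\epsilon^{2a+1}Z,\epsilon^2U_1,\epsilon U_2),\qquad\epsilon=\max\{|y|^{1/2},|z|^{1/(2a+1)}\},$$

with $\epsilon$ evaluated at the start of the step. The limit step is (14) with $\omega$ replaced by $\omega U_2$. Fix $R$ with $R^{a+1/2}>e^{A'\tau}$.

For $Y\ge\frac12$ and $0\le\lambda\le R$, we have $P(Y,\lambda)>0$. The implicit function theorem gives a continuous input $u^\lambda(x)$ that takes small $x$ exactly to $(\lambda\epsilon^2,0)$. Let $u^*(x)$ be the input with $U_2=0$ that gives $Y^+=R$ in the limit system.

Set $k=u^{4R(1-Y)}$ for $Y\ge\frac34$ and $k=u^*$ for $Y\le\frac12$. In between, interpolate linearly from $u^*$ to $u^R$. For $Y\le\frac34$, the limit step gives $Y^+=R$ and $|Z^+|\le e^{A'\tau}$. Hence $F_\tau$ maps all small states into $\{y\ge0,\ |z|\le y^{a+1/2}\}$. Nonzero states in this set have $Y=1$, so $F_\tau$ sends them to $0$.

In both cases $k$ is definable and continuous, including at $0$. By (S4), it is Hölder continuous. ∎

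## V. Stability Analysis of the Triggering Strategy

We can now prove the main results. For $n\le2$, we redefine $E$ to be empty.

**Theorem V.1.** *Let the analytic control-affine plant (1) be sampled-controllable in time $T_0$. Let $T^{\rm cr}_{\rm off}>T_0$, and let $\mathcal H\subset\,]0,\infty[\,\setminus E$ be compact. Then there are $\tau>0$ and a Hölder continuous time-invariant feedback $k$ that beat $\mathcal J(\mathcal H,T^{\rm cr}_{\rm off},T)$ for every $T\ge T^{\rm cr}_{\rm off}$.*

*The set $E$ has finitely many points in each bounded interval. It is empty if $n\le2$ or if $A$ has real spectrum.*

*Proof.* Choose a compact neighborhood $\mathcal H^+$ of $\mathcal H$ in $]0,\infty[\,\setminus E$. By refining the grid, the plant is $(\tau,N_0)$-controllable with $N_0\tau\le T_0$ for arbitrarily small $\tau$. Take $\tau$ so small that Section IV applies, that $\mathcal H+[0,2\tau]\subset\mathcal H^+$, and that

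$$(N+1)\tau\le T_0+(5n+1)\tau\le T^{\rm cr}_{\rm off}.$$

Let $k$ be given by Theorem IV.5 or Proposition IV.6. In either case, (10) holds.

Every sleeping interval contains at least $N+1$ grid points. The hold that spans an active interval of length $h\in\mathcal H$ lasts a multiple of $\tau$ in $[h,h+2\tau]$, so its length belongs to $\mathcal H^+\cap\tau\mathbb Z$.

Starting from the last delivery of the first sleeping interval, the state therefore undergoes some $F_H$ and then at least $N$ applications of $F_\tau$. By (10), it is zero at a delivery time in the second sleeping interval. It stays there because $k(0)=0$.

This happens by time $2(T+\max\mathcal H)$, after a number of updates that is bounded uniformly over the class. The Hölder bound for $k$ and the Lipschitz bounds for the flows give $|x(t)|+|u(t)|\le C|x(0)|^\gamma$. They also keep the solution in the region where (10) holds, if $x(0)$ is small. ∎

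In the setting of [1], the operator knows that the jammer sleeps at least during $[lT,lT+T^{\rm cr}_{\rm off}]$ for each integer $l\geq0$, and transmits only in these windows. We then obtain a complete characterization, with no exceptional set.

**Theorem V.2.** *For an analytic control-affine plant (1), the following are equivalent.*

*(i) The plant is sampled-controllable in every time $T_0>0$.*

*(ii) For all $0<T^{\rm cr}_{\rm off}<T$, there are $0<\tau\le T'\le T^{\rm cr}_{\rm off}$ and a continuous $k$, with $k(0)=0$, having the following property. If the input is updated at the multiples of $\tau$ in $\bigcup_{l\ge0}[lT,lT+T']$, then the origin is stable and every solution starting near it vanishes for $t\ge2T$.*

*Proof.* Assume (i). Choose $T'\in\,]0,T^{\rm cr}_{\rm off}]$ with $T-T'\notin E$. The stated updates are the deliveries under a signal in $\mathcal J(\{T-T'\},T',T)$. Theorem V.1, with $T_0<T'$, gives (ii).

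Assume (ii), and take $T=T_0/3$. The closed-loop input is constant on the cells of the grid $\tau\mathbb Z$. It steers each small state to $0$ in $\lceil2T/\tau\rceil$ steps, hence in time at most $3T$. By continuity of $k$, it tends to zero with the initial state. This is (i). ∎

**Remark V.3.** Suppose that the plant violates Brockett's condition. By Proposition III.1, the loop of Theorem V.1 is not asymptotically stable when the jammer is removed, and no other continuous feedback with $k(0)=0$ would make it so. If the jammer cannot be relied on to act, the operator can supply the pauses itself, as in Theorem V.2.

**Remark V.4.** Affinity in the input cannot be dropped. The plant $\dot x=(u,u^3,u^5)$ is sampled-controllable in every time. Indeed, three distinct small positive inputs form a regular block, and their negatives return the state to $0$. However, every zero of $k$ is an equilibrium. A stabilizing continuous $k$ would thus have constant sign on a punctured ball. Then $x_1$ would be monotone in a fixed direction, whatever the triggering sequence.

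**Remark V.5.** Small-time local controllability by measurable inputs is not enough either. The plant $\dot x=(u,x_1,x_2^2+x_1^3)$ has that property [23]. Over a hold of fixed length, however, $\int x_2^2\,dt$ is a positive definite quadratic form in $u$ and the initial values of $x_1,x_2$, while $\int x_1^3\,dt$ is cubic in them. So $x_3$ cannot decrease from one sample to the next near the origin.

## VI. Examples

### A. Example 1: Classes of sampled-controllable plants

By the implicit function theorem, the following suffices for sampled controllability. On one fixed grid, there are arbitrarily small input sequences from $0$ to $0$ at which the final state has rank $n$ with respect to the inputs. This holds in every positive time in the following cases.

1. *Controllable linearization.* The zero sequence works for small $\tau$. This includes the plants of [1], with any order and any number of inputs.

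2. *Driftless plants with the rank condition.* Follow a small regular block by the negatives of its inputs $u$, in reverse order. Here $A=0$, so $E$ is empty.

3. *Plants with a controllable homogeneous approximation* (compare [24]). Suppose that, under a scaling $x_i=\epsilon^{r_i}X_i$, $u=\epsilon U$ with positive integer weights, the plant converges to a small-time locally controllable one. For the limit plant, follow a small regular block by a measurable input returning to $0$. Approximate this input in $L^1$ on a finer grid, and correct the error with the block. The resulting sequence has full rank, so a nearby one works for the rescaled plant when $\epsilon$ is small. The original inputs are then $O(\epsilon)$.

4. *The single-input plant $\dot x=(u,x_1^3,x_1^5)$.* Take a small regular block and one more step that returns $x_1$ to zero. Then repeat these inputs with opposite signs. This plant violates Brockett's condition, since $(0,0,\epsilon)$ is not a value of $f$ for $\epsilon\neq0$.

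### B. Example 2: The nonholonomic integrator

For Brockett's example, the mechanism can be realized explicitly and globally. Write the plant as

$$\dot y=u,\qquad\dot z=\operatorname{Im}(\bar yu),\qquad y,u\in\mathbb C,\quad z\in\mathbb R,$$

and take $\tau=1$. A hold of length $h$ gives $y^+=y+hu$ and $z^+=z+h\operatorname{Im}(\bar yu)$. Define

$$\varrho=\max\{|y|,\sqrt{|z|}\},\qquad\mu=\frac z{|y|^2},\qquad\psi(y)=\arg y-\tfrac13\ln|y|\pmod{2\pi}.$$

The phase $\psi$ is additive under products, and $|\psi(1+\epsilon)|\le-1.06\ln(1-|\epsilon|)$ for $|\epsilon|<1$.

Let $\mathcal R=\{y\ne0,\ |\psi|\le0.4,\ |\mu|\le0.04\}$. Choose a continuous $\theta(\psi,\mu)\in[0,1]$ that vanishes outside $\mathcal R$ and equals $1$ when $|\psi|\le0.3$ and $|\mu|\le0.03$. On $\mathcal R$, choose a continuous $g(\psi)\in[\frac12,1]$ that equals $\frac12$ for $\psi\le0.1$ and $1$ for $\psi\ge0.15$. Set $k(0)=0$ and

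$$u_L=(100\varrho)^{1+\mathrm i/3},\qquad u_C=-(g+\mathrm i\mu)y,\qquad k=u_L\,(u_C/u_L)^{\theta},$$

with $k=u_L$ outside $\mathcal R$. The power uses the continuous branch on which the phase of $u_C/u_L$ is $\psi(y)-\pi+\psi(g+\mathrm i\mu)$, a number in $[-3.63,0]$.

This feedback is continuous. Away from the origin it satisfies $k\ne0$, $|k|\ge|y|/2$ and $\psi(k)\in[-3.63,0]$. From any nonzero state, a hold of length $H\in[10,300]$ and three unit steps act as follows.

1. *The long hold* gives $y^+=Hk(1+\epsilon)$ with $|\epsilon|\le0.2$. Hence $\psi(y^+)\in[-5.78,-0.52]$, and the state is outside $\mathcal R$.
2. *The first step* uses $u_L$. Afterward $|\psi|\le0.011$ and $|\mu|\le101/99^2<0.011$.
3. *The second step* uses $u_C$ with $g=\frac12$. It gives $z^+=0$ and $y^+=\frac12(1-2\mathrm i\mu)y$, so that $\psi(y^+)\in[0.19,0.27]$.
4. *The third step* uses $k=-y$ and ends at the origin.

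Thus a loss of between 9 and 299 consecutive packets, preceded by one delivery and followed by four, brings every state to rest. With no losses, Proposition III.1 shows that the same loop is not asymptotically stable.

## VII. Conclusions and Future Work

We have characterized the analytic control-affine plants for which every periodic jammer can be beaten, locally and within two periods, by a continuous time-invariant feedback acting through a hold. They are exactly the plants that are sampled-controllable in arbitrarily short time. The outage takes over the role of the clock in time-varying designs, so Brockett's condition is not needed.

The general result is local, and the proof gives no useful estimate of the Hölder exponent, the overshoot or the region of attraction. Obtaining such estimates, and global versions beyond Example 2, are natural next steps. We also leave open whether the exceptional set can be removed from Theorem V.1, and which plants admit a Lipschitz feedback if only asymptotic convergence is required.
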